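\documentclass[preprint,3p]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Lip}{Lip}

\begin{document}

\begin{frontmatter}
\title{Model-free trade execution under long-memory liquidity: the exact risk-neutral regret}
\author{Claude}
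\date{Autonomous unpublished manuscript}

\begin{abstract}
A standard way to schedule a large order is to fit a fast mean-reverting model to liquidity and to average over it. We determine what can be achieved when liquidity has long memory and no model is available. A risk-neutral trader must sell $N$ units by time $N$ into an exogenous stationary order book of unknown shape and law, which she observes from time zero. We assume that the book obeys uniform depth bounds and that its mean has a positive slope $\chi$ at the relevant price. We also assume that its cumulative fluctuations grow like $\Sigma t^H$ for an unknown $H\in(1/2,1)$, subject to moment and non-degeneracy conditions. We construct one explicit strategy, containing no market parameter, whose regret against a clairvoyant trader is asymptotic to $K_H\Sigma^2N^{2H-1}/(2\chi)$. Here $K_H$ is an integrated prediction error of fractional Brownian motion. This constant is minimax. In Gaussian-driven power-law models, even a trader who knows everything except the long-run mean can improve on it only for a null set of means. In the fractional Ornstein--Uhlenbeck power-law model, our regret is asymptotically at most twice that of the best trader who knows the law and the infinite past, while averaging with exact parameters loses a factor that diverges as $H\uparrow1$. The same strategy is also minimax at the endpoint $H=1/2$.
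\end{abstract}
\end{frontmatter}

\section{Introduction}\label{sec:intro}

\subsection{The optimal execution problem}

A trader who has to sell a large position by a deadline splits it into small orders. On each of them she concedes an amount that depends on the depth of the order book at that moment. Since the depth is random, she should sell more when the book is full and less when it is thin. Almgren \cite{Alm} formulated this as a stochastic control problem in the framework of \cite{AC}. Its solution is rarely explicit, and it requires a complete model of liquidity.

Evangelista and Thamsten \cite{ET} reach a usable answer in three steps. They fit to order book snapshots a power law with exponent $\phi$ and coefficient $\kappa_t$. They fit an Ornstein--Uhlenbeck (OU) process to $\kappa$. Finally, they expand the value function in the mean-reversion time $\epsilon$. To leading order, the future of the liquidity $\kappa^{-1/\phi}$ is replaced by its long-run mean. For a finite terminal penalty, they prove that this averaging changes the value by $O(\epsilon)$.

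\subsection{Long memory and unknown liquidity}

Each of these steps rests on a modeling choice. The calibration in \cite{ET} is restricted to a six-hour window because the mean is less stable over the full day, and the authors suggest letting the mean fluctuate as well. Fluctuations on many time scales are indeed documented: Lillo and Farmer \cite{LF} find long memory in the volume available at the best quotes.

Long memory makes the mean harder to estimate, but it also makes the recent past informative about the rest of the trading period. We therefore ask the question behind \cite{ET} without its three steps. How cheaply can an order be executed when the shape of the book, its law and the length of its memory are all unknown, and which strategy does it?

\subsection{Related literature}

When the law of liquidity is known, optimal liquidation is described by a singular backward equation, see \cite{AJK,GHS,ST}, and \cite{KAP} for its numerical treatment. The fast mean-reversion expansions of \cite{FJS,ET} are the closest results on execution. Both assume a known Markov factor. Known fast long-memory factors appear in option pricing \cite{GS} and in portfolio choice \cite{FH}. The work \cite{GPV} applies reinforcement learning to execution in a fractional setting.

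Our problem is also one of online resource allocation. For independent, identically distributed inputs, the regret is of logarithmic order under non-degeneracy conditions, see Lueker \cite{Lue}, Li and Ye \cite{LY}, and Bray \cite{Bray}. We borrow two ideas from this literature. One is to re-solve the problem with a learned distribution \cite{LY}. The other is to split the regret along the trader's own trajectory, the compensated coupling of Vera and Banerjee \cite{VB}.

Our forecast combines the predictor of Gripenberg and Norros \cite{GN} with the efficient weights for the mean of a long-memory process \cite{Ade,NVV}. Lower bounds that hold for almost every parameter are in the spirit of Rissanen \cite{Ris}. We are not aware of earlier sharp regret asymptotics for execution under long-memory liquidity, with a known or an unknown law.

\subsection{Our contributions}

We consider a risk-neutral seller who must liquidate completely. The book is exogenous and stationary, with bounded depth in the relevant range of prices. It need not be Markov or Gaussian, and it need not follow a power law. Hypotheses (H1)--(H4) below define its memory exponent $H$, the size $\Sigma$ of its fluctuations and the slope $\chi$ of its mean. For $1/2<H<1$ we prove the following.

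\begin{itemize}
\item[\textbf{1.}] One explicit strategy, which uses only the books observed since time zero, has regret
\[
(K_H+o(1))\,\frac{\Sigma^2}{2\chi}\,N^{2H-1}
\]
in every market satisfying (H1)--(H4) (Theorem \ref{thm:upper}). The constant $K_H$ is defined in \eqref{eq:KH}.

\item[\textbf{2.}] No rule based on these observations has a smaller constant on the whole class (Corollary \ref{cor:minimax}). More strongly, consider the power-law model with a Gaussian long-memory factor, and disclose everything except the long-run mean of the factor. For almost every value of that mean, the constant still cannot be improved (Theorem \ref{thm:lower}). In these markets, knowing the shape of the book and the fluctuation law of the factor is thus worth nothing at this order.

\item[\textbf{3.}] In the power-law model with a known law and an arbitrary filtration, the optimal regret is an integral of forecast errors, up to $o(N^{2H-1})$ (Theorem \ref{thm:known}). For a fractional OU factor we evaluate it in closed form. Our regret is then asymptotically at most twice this optimum, for every $H$. Averaging with the exact mean loses a factor that tends to infinity as $H\uparrow1$ (Corollary \ref{cor:fOU}).
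\end{itemize}

The same strategy is also minimax at the endpoint $H=1/2$, which contains the stationary OU model of \cite{ET}. It remains optimal to first order if (H3) and (H4) are replaced by ergodicity (Proposition \ref{prop:ergodic}). We do not treat the running inventory penalty of \cite{ET}.

\subsection{Structure of the paper}

Section \ref{sec:model} sets up the model, and Section \ref{sec:strategy} constructs the strategy. Section \ref{sec:accuracy} computes its regret. Section \ref{sec:optimality} contains the lower bounds and the comparison with a known law. Section \ref{sec:conclusions} concludes. The appendix proves the estimates on the forecasting weights.

\subsection{Some notations and terminologies}

\begin{itemize}
\item We work on a probability space with a filtration $(\F_t)_{t\ge0}$, and $\|\cdot\|_q$ is the norm of $L^q(\PP)$. The horizon $N\ge4$ is an integer. Constants $C$ may depend on the market, but not on $N$ or on time indices.
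\item $B$ is a fractional Brownian motion with Hurst index $H\in[1/2,1)$ and $\E B_1^2=1$. We put $\beta_H:=H-1/2$.
\item We write $a(t):=\min\{t,N-t\}$. We set $\ell_N:=N^{2H-1}$ if $H>1/2$, and $\ell_N:=\log N$ if $H=1/2$.
\item Two time indices, or an interval, denote a time integral. For instance, $D_{s,t}(p)=\int_s^tD_u(p)\,du$ and $D_I(p)=\int_ID_u(p)\,du$.
\end{itemize}

\section{The model}\label{sec:model}

\subsection{Dynamics of the state variables}

The reference price is a square-integrable martingale $S$ with arbitrary volatility. Let $D_t(p)$ be the volume per unit of time that can be sold at time $t$ at prices of at least $S_t-p$. We call $D_t$ the \emph{book}. It is progressively measurable, nondecreasing and right-continuous in $p\ge0$, with $D_t(0-)=D_t(0)=0$. Walking the book at rate $\nu\ge0$ costs
\[
L_t(\nu):=\sup_{p\ge0}\{p\nu-\Psi_t(p)\},\qquad\text{where }\Psi_t(p):=\int_0^pD_t(y)\,dy .
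\]
We choose the unit of volume so that $N$ units have to be sold on $[0,N]$. A strategy is \emph{admissible} if it is a progressively measurable $\nu\ge0$ whose inventory $Q_t=N-\int_0^t\nu_s\,ds$ vanishes at time $N$. We make two standing hypotheses.

\begin{itemize}
\item[(\textbf{H1})] There are constants $p_+$ and $M$ such that $2\le D_t(p_+)\le M$ for all $t$.
\item[(\textbf{H2})] The process $D$ is stationary. Its mean $\bar D(p):=\E D_0(p)$ is continuous on $[0,p_+]$. It is continuously differentiable near a point $\bar p$ with $\bar D(\bar p)=1$ and $\chi:=\bar D'(\bar p)>0$.
\end{itemize}

Let $Z_{s,t}:=D_{s,t}-(t-s)\bar D$ and $Z_t:=Z_{0,t}$. For a function $Y$ on $[0,p_+]$, let $|Y|_\infty$ be its supremum norm, and let $\osc_\eta Y:=\sup_{|p-\bar p|\le\eta}|Y(p)-Y(\bar p)|$. The next two hypotheses involve an exponent $H\in[1/2,1)$.

\begin{itemize}
\item[(\textbf{H3})] As $t\to\infty$, we have $t^{-2H}\E Z_t(\bar p)^2\to\Sigma^2$. If $H>1/2$, then $t^{-H}(Z_t(\bar p)-2Z_{t/2}(\bar p))$ converges in law to a variable with no atom at zero.
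\item[(\textbf{H4})] There are $r>2$ and $\alpha\in(0,1/4]$ such that, for all $t>0$ and $\eta\in(0,1]$,
\[
\big\||Z_t|_\infty\big\|_r\le Ct^H,\qquad \|\osc_\eta Z_t\|_2\le Ct^H(\eta^\alpha+t^{-\alpha}).
\]
\end{itemize}

The trader knows none of the constants in these hypotheses.

\begin{example}[The power-law model]\label{ex:power}
Let $\phi\in(0,1]$, let $\lambda$ take values in a compact interval of $(0,\infty)$, and set $D_t(p)=\lambda_t(p/(1+\phi))^{1/\phi}$. Then $L_t(\nu)=\kappa_t\nu^{1+\phi}$ with $\kappa=\lambda^{-\phi}$. This is the model of \cite{ET} with zero risk aversion and an infinite terminal penalty. Their horizon $T$ corresponds to $N=T/\epsilon$, and their costs are $\epsilon$ times ours. A regret of order $N^{2H-1}$ is therefore of order $\epsilon^{2-2H}$ in their scale.

Write $\Lambda_{s,t}=\int_s^t\lambda_u\,du$ and $\Lambda_t=\Lambda_{0,t}$. If $\lambda$ is stationary with mean $\bar\lambda$, then (H1) and (H2) hold, with
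\begin{equation}\label{eq:power}
Z_t(\bar p)=\frac{\Lambda_t-\bar\lambda t}{\bar\lambda},\qquad \frac1{2\chi}=\bar\lambda^2c_\phi(\bar\lambda),\qquad c_\phi(x):=\frac{\phi(1+\phi)}{2x^{2+\phi}}.
\end{equation}
Hypothesis (H4) reduces to $\|\Lambda_t-\bar\lambda t\|_r\le Ct^H$.
\end{example}

\begin{example}[Short memory]\label{ex:short}
Assume (H1) and (H2). Suppose that the books are uniformly Lipschitz on $[0,p_+]$ and strongly mixing at an exponential rate, as in the stationary OU model of \cite{ET}. The fourth-moment bound for bounded mixing sequences \cite{Yok} gives $\|\partial_pZ_t(p)\|_4\le Ct^{1/2}$ for almost every $p$. Integrating in $p$ yields (H4) with $H=1/2$. Hypothesis (H3) holds with $\Sigma^2=2\int_0^\infty\Cov(D_0(\bar p),D_t(\bar p))\,dt$.
\end{example}

\begin{example}[Gaussian factors]\label{ex:gauss}
Let $c_H|\omega|^{1-2H}$ be the spectral density of the noise $dB$. An \emph{$H$-factor} is a continuous, centered, stationary Gaussian process $X$ with the following two properties.
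\begin{itemize}
\item Its covariance $\varrho$ satisfies $\int_0^t|\varrho(s)|\,ds\le Ct^{2H-1}$.
\item Its spectral density is $h(\omega)c_H|\omega|^{1-2H}$, where $h$ is continuous, $h(0)=1$, and $h(\omega)\ge c(1+|\omega|)^{-j}$ for some $c>0$ and some integer $j\ge1$.
\end{itemize}
The fractional OU process $X_t=\int_{-\infty}^te^{-(t-s)}dB_s$ is an $H$-factor, with $h(\omega)=1/(1+\omega^2)$, see \cite{CKM}. For $H=1/2$ it is the usual OU process.

If $g$ is Lipschitz, then $\int_0^tg(X_s)\,ds$ is Lipschitz along the Cameron--Martin space of $X$, with constant at most $\Lip(g)(\int_0^t\int_0^t|\varrho(u-v)|\,du\,dv)^{1/2}$. Gaussian concentration gives, for every finite $r$,
\begin{equation}\label{eq:conc}
\Big\|\int_0^t\big(g(X_s)-\E g(X_0)\big)\,ds\Big\|_r\le C_r\Lip(g)\,t^H .
\end{equation}
Let $H>1/2$. The Hermite terms of $g$ of order at least two have covariance $O(\varrho^2)$, and $\varrho$ vanishes at infinity. Hence, as in \cite{Taq},
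\begin{equation}\label{eq:reduction}
\int_0^t\big(g(X_s)-\E g(X_0)\big)\,ds=\E g'(X_0)\int_0^tX_s\,ds+o(t^H)\quad\text{in }L^2 .
\end{equation}
Moreover, $\Var\int_0^tX_s\,ds\sim t^{2H}$. Now let $D_t(p)=F(p,X_t)$ satisfy (H1) and (H2), with $F$ continuously differentiable in $p$ and $\partial_pF$ Lipschitz in $x$, uniformly on $[0,p_+]$. Then \eqref{eq:conc} gives (H4). If $\Sigma:=|\E\,\partial_xF(\bar p,X_0)|$ is positive, then \eqref{eq:reduction} gives (H3).
\end{example}

\subsection{Performance criteria and the regret}

Since $Q$ is bounded, the expected revenue of $\nu$ is $N\E S_0-\E\,\cC_N(\nu)$, where $\cC_N(\nu):=\int_0^NL_t(\nu_t)\,dt$. Introduce the duality gap
\[
G_t(\nu,p):=L_t(\nu)+\Psi_t(p)-p\nu\ge0 .
\]
It vanishes when $D_t(p-)\le\nu\le D_t(p)$. Consequently,
\begin{equation}\label{eq:gap}
G_t(D_t(p'),p)=\int_{p'}^p\big(D_t(y)-D_t(p')\big)\,dy .
\end{equation}

The \emph{clairvoyant price} for an inventory $q$ at time $t$ is the smallest $p^*$ with $D_{t,N}(p^*-)\le q\le D_{t,N}(p^*)$. It exists and is at most $p_+$ if $q\le2(N-t)$. In the power-law model it always exists. It attains the maximum in
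\[
U(t,q):=\max_{p\ge0}\{pq-\Psi_{t,N}(p)\}.
\]
Every schedule that sells $q$ on $[t,N]$ costs $U(t,q)+\int_t^NG_s(\nu_s,p^*)\,ds$. A suitable convex combination of $D_s(p^*-)$ and $D_s(p^*)$ sells $q$ and has no gap. Thus $\cC_N^*:=U(0,N)$ is the cost of a trader who sees the whole future. The \emph{regret} of $\nu$ is
\[
\cR_N(\nu):=\E\big[\cC_N(\nu)-\cC_N^*\big].
\]
Minimizing it is the same as maximizing the expected revenue.

\begin{lemma}\label{lem:split}
Let $0=t_0<\dots<t_{m+1}=N$ and $I_k=[t_k,t_{k+1})$. Let $\nu$ be admissible, and suppose that the clairvoyant prices $p_k^*$ of $(t_k,Q_{t_k})$ exist. Then $\cC_N(\nu)-\cC_N^*=\sum_{k=0}^mR_k$, where
\begin{equation}\label{eq:split}
0\le\int_{I_k}G_t(\nu_t,p_k^*)\,dt\le R_k\le\int_{I_k}G_t(\nu_t,p_{k+1}^*)\,dt .
\end{equation}
\end{lemma}

\begin{proof}
Put $U_k=U(t_k,Q_{t_k})$ and $R_k=\int_{I_k}L_t(\nu_t)\,dt+U_{k+1}-U_k$. The sum telescopes, and $U_{m+1}=0$. Using $p_k^*$ as a test price in $U_{k+1}$ gives $U_{k+1}-U_k\ge\Psi_{I_k}(p_k^*)-p_k^*\int_{I_k}\nu_t\,dt$. Using $p_{k+1}^*$ in $U_k$ gives the opposite inequality with $p_{k+1}^*$.
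\end{proof}

\subsection{Some previous results}

For $\beta\in[0,1/2]$ and $0<s<t<z$, let
\[
P^\beta_t(z,s):=\frac{\sin(\pi\beta)}{\pi}\left(\frac{z(z-t)}{s(t-s)}\right)^{\beta}\frac1{z-s}.
\]
We use M.~Riesz's formulas for the equilibrium measure of an interval and for the balayage onto it. See \cite{Lan}, and \cite{GN,NVV} for their use with fractional Brownian motion.

\begin{theorem}\label{thm:riesz}
For $0<\beta<1/2$ and $0\le y\le t<z$,
\[
\int_0^t\frac{|s-y|^{2\beta-1}}{(s(t-s))^{\beta}}\,ds=\frac{\pi}{\sin(\pi\beta)},\qquad
\int_0^tP_t^\beta(z,s)\,|s-y|^{2\beta-1}\,ds=(z-y)^{2\beta-1}.
\]
\end{theorem}

\section{The model-free strategy}\label{sec:strategy}

\subsection{From forecasts to strategies}

The trader revises a limit price on a deterministic grid. Let $t_0=0$ and $t_1=1$. With $a_k:=a(t_k)$, let
\[
t_{k+1}:=t_k+\frac{a_k}{4\log(ea_k)}\qquad\text{as long as }a_k\ge1 .
\]
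Let $m$ be the first positive index with $a_m<1$, and put $t_{m+1}=N$. We write
\[
\tau_k:=N-t_k,\qquad b_k:=a_k^{H-1}\qquad(1\le k<m).
\]
Estimates of the form $o(b_k)$ or $o(b_k^2)$ refer to $a_k\to\infty$, uniformly in $N$ and $k$. In this limit, $|I_{k+1}|/|I_k|\to1$ and $\tau_{k+1}/\tau_k\to1$. Comparison with an integral gives
\begin{equation}\label{eq:gridsum}
\sum_{1\le k<m,\ a_k\le x}|I_k|\,b_k^2\le C\ell_x\qquad(x\ge2).
\end{equation}
In particular, terms of size $|I_k|\,o(b_k^2)$ add up to $o(\ell_N)$.

A \emph{forecast} at time $t_k$ is an $\F_{t_k}$-measurable book $\widehat D_k$ with $2\le\widehat D_k(p_+)\le M$. It is meant to predict the average future book $D_{t_k,N}/\tau_k$.

\begin{definition}\label{def:strategy}
The strategy associated with forecasts $(\widehat D_k)_{1\le k<m}$ sells at rate one on $I_0$. At each later time $t_k$ it computes the required rate $x_k:=Q_{t_k}/\tau_k$.
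\begin{itemize}
\item[(a)] If $k=m$ or $|x_k-1|>1/2$, it sells at the constant rate $x_k$ until time $N$.
\item[(b)] Otherwise it sets $p_k:=\min\{p:\widehat D_k(p)\ge x_k\}$. On $I_k$ it sells at rate $D_t(p_k)$, as long as inventory remains.
\end{itemize}
\end{definition}

This strategy is admissible. Since $\tau_{k+1}\ge3\tau_k/4$ for $1\le k<m$, we always have $x_k\le2$. Hence $p_k,p_k^*\le p_+$ and $\nu_t\le D_t(p_+)$. It follows that $L_t(\nu_t)\le p_+M$, and \eqref{eq:split} gives
\begin{equation}\label{eq:crude}
0\le R_k\le2p_+M|I_k| .
\end{equation}

We call \emph{averaging} the strategy $\nu^{\rm av}$ associated with $\widehat D_k=\bar D$. In the power-law model it sells at rate $\lambda_tx_k/\bar\lambda$. This is the leading-order strategy of \cite{ET} for the present criterion, revised on our grid and equipped with the safeguard (a).

\subsection{Derivation of the forecast}

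Our forecast is a weighted average of past books. For $\beta\in[0,1/2]$ and real numbers $0<t<N$, let $\varpi^\beta_t$ be the probability density on $(0,t)$ proportional to $(s(t-s))^{-\beta}$. Set
\[
\bar P^\beta_{t,N}(s):=\frac1{N-t}\int_t^NP^\beta_t(z,s)\,dz,\qquad
w^\beta_{t,N}:=\bar P^\beta_{t,N}+\Big(1-\int_0^t\bar P^\beta_{t,N}(s)\,ds\Big)\varpi^\beta_t .
\]
The first term extrapolates persistent fluctuations, and the second estimates the mean. For $\beta=0$ the weight is uniform. The next lemma is proved in the appendix.

\begin{lemma}\label{lem:weights}
The function $w=w^\beta_{t,N}$ is a probability density on $(0,t)$, and $w^\beta_{t,N}(ts)=t^{-1}w^\beta_{1,N/t}(s)$. For fixed $s$, both $w(s)$ and $w'(s)$ are continuous in $(\beta,N)$. With $\sigma=\min\{s,t-s\}$ and an absolute constant $C$,
\[
w(s)+\sigma|w'(s)|\le C\,\Phi_\beta(\sigma),\qquad \Phi_\beta(\sigma):=\min\{a(t)^{\beta-1}\sigma^{-\beta},\,\sigma^{-1}\}.
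\]
The function $\Phi_\beta$ is nondecreasing in $\beta$.
\end{lemma}

To choose $\beta$, let $n:=\sqrt N$ and define
\[
p^\sharp:=\min\{p:D_{0,n}(p)\ge2n\},\qquad V:=\sup_{p\le p^\sharp}\big|D_{0,n}(p)-2D_{0,n/2}(p)\big| .
\]
Let $\widehat\beta$ be the projection onto $[0,1/2]$ of
\[
\frac{\log V}{\log n}-\frac12-\frac1{\sqrt{\log n}} .
\]

\begin{definition}\label{def:mf}
The \emph{model-free strategy} $\nu^{\rm mf}$ is the one associated with the forecasts
\[
\widehat D_k(p):=\int_0^{t_k}w^{\beta}_{t_k,N}(s)\,D_s(p)\,ds,
\]
where $\beta=0$ if $t_k<n$, and $\beta=\widehat\beta$ if $t_k\ge n$.
\end{definition}

\subsection{The constant $K_H$}

When the same weights are applied to fractional noise, their error is
\[
\xi_{t,N}:=\int_0^tw^{\beta_H}_{t,N}(s)\,dB_s-\frac{B_N-B_t}{N-t}.
\]
Put $e_H(u):=\E\,\xi_{u,1}^2>0$. By scaling, $\E\,\xi_{t,N}^2=N^{2H-2}e_H(t/N)$. We define
\begin{equation}\label{eq:KH}
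K_H:=\int_0^1e_H(u)\,du\quad(H>1/2),\qquad K_{1/2}:=2 .
\end{equation}

\begin{lemma}\label{lem:blup}
There is a number $c_{t,N}\in[0,Ct^{2H-2}]$ such that $\Cov(\xi_{t,N},B_s)=c_{t,N}\,s$ for $0\le s\le t$. Moreover, $e_{1/2}(u)=1/(u(1-u))$, and
\begin{equation}\label{eq:Kbound}
K_H\le\frac{8H(1-H)}{2H-1}\qquad(H>1/2).
\end{equation}
\end{lemma}

\begin{proof}
For $H=1/2$ the weight is $1/t$. Then $c_{t,N}=1/t$, and the formula for $e_{1/2}$ is immediate.

Let $H>1/2$ and $\beta=\beta_H$. The covariance kernel of $dB$ is $H(2H-1)|x-y|^{2\beta-1}$. Hence the derivative of $y\mapsto\Cov(\xi_{t,N},B_y)$ on $(0,t)$ is $H(2H-1)$ times
\[
\int_0^tw^\beta_{t,N}(s)|s-y|^{2\beta-1}ds-\frac1{N-t}\int_t^N(z-y)^{2\beta-1}dz .
\]
By Theorem \ref{thm:riesz}, the part $\bar P$ of the weight cancels the second term. The remaining part gives a constant in $[0,Ct^{2\beta-1}]$. This proves the first assertion.

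It follows that $\xi_{u,1}$ is uncorrelated with $\int_0^u(w^\beta_{u,1}-1/u)\,dB$, whose integrand has total mass zero. Therefore
\[
e_H(u)\le\E\Big(\frac{B_u}u-\frac{B_1-B_u}{1-u}\Big)^2=\frac{u^{2\beta}+(1-u)^{2\beta}-1}{u(1-u)} .
\]
By symmetry and the inequality $(1-u)^{2\beta}\le1-2\beta u$,
\[
K_H\le2\int_0^1\frac{u^{2\beta}+(1-u)^{2\beta}-1}{u}\,du\le\frac1\beta-4\beta=\frac{8H(1-H)}{2H-1}.\qedhere
\]
\end{proof}

\section{Accuracy results}\label{sec:accuracy}

\subsection{The regret of a forecast}

Put $\widehat Z_k:=\widehat D_k-\bar D$. We call the forecasts \emph{regular} if
\begin{equation}\label{eq:regular}
\big\||\widehat Z_k|_\infty\big\|_r\le Cb_k\log(ea_k),\qquad \|\widehat Z_k(\bar p)\|_2\le Cb_k,\qquad \big\|\osc_{a_k^{-c}}\widehat Z_k\big\|_2=o(b_k)
\end{equation}
for every $c>0$. The forecast error at the price $\bar p$ is
\[
\cE_k:=\widehat Z_k(\bar p)-Z_{t_k,N}(\bar p)/\tau_k .
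\]
We always have $|\cE_k|\le M$. Under (H4), regular forecasts satisfy $\|\cE_k\|_2\le Cb_k$.

\begin{proposition}\label{prop:forecast}
Assume (H1), (H2) and (H4). The strategy $\nu$ associated with regular forecasts satisfies
\[
\cR_N(\nu)=\frac1{2\chi}\sum_{k=1}^{m-1}|I_k|\,\E\,\cE_k^2+o(\ell_N).
\]
\end{proposition}

\begin{proof}
By \eqref{eq:gridsum} and \eqref{eq:crude}, it suffices to prove that
\begin{equation}\label{eq:block}
\E R_k=\frac{|I_k|}{2\chi}\big(\E\,\cE_k^2+o(b_k^2)\big).
\end{equation}
We may thus assume that $a_k$ is large. Fix $c>0$ with $2c<(1-H)(1-2/r)$. Define
\[
\Theta_k:=\sum_{j=1}^k\frac{|I_j|\,|\widehat Z_j|_\infty+|Z_{I_j}|_\infty}{\tau_{j+1}},\qquad
\Xi_k:=\Theta_k+|\widehat Z_k|_\infty+\frac{|Z_{t_k,N}|_\infty}{\tau_k}+\frac{|Z_{t_{k+1},N}|_\infty}{\tau_{k+1}},
\]
and let $A_k:=\{\Xi_k\le a_k^{-2c}\}$.

\medskip
\textbf{CLAIM 1:} \textit{We have $\PP(A_k^c)=o(b_k^2)$.}

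Note that $|I_j|^{H-1}\le Cb_j\log(ea_j)$. By (H4) and \eqref{eq:regular},
\[
\|\Theta_k\|_r\le C\int_1^{t_{k+1}}\frac{a(t)^{H-1}\log(ea(t))}{N-t}\,dt\le C\tau_k^{H-1}\log(e\tau_k)\le Cb_k\log(ea_k).
\]
The second inequality follows by splitting the integral at $N/2$. The other terms of $\Xi_k$ obey the same final bound. Markov's inequality gives $\PP(A_k^c)\le C(a_k^{2c}b_k\log(ea_k))^r$, which is $o(b_k^2)$ by the choice of $c$.

\medskip
\textbf{CLAIM 2:} \textit{If $\Xi_k<1/2$, then $\nu_t=D_t(p_k)$ throughout $I_k$, and $|\bar D(p)-1|\le\Xi_k$ for $p\in\{p_k,p_k^*,p_{k+1}^*\}$.}

Suppose that rule (b) is used at $t_j$. Since $\widehat D_j(p_j-)\le x_j\le\widehat D_j(p_j)$ and $\bar D$ is continuous, we have $|x_j-\bar D(p_j)|\le|\widehat Z_j|_\infty$. Selling at rate $D_t(p_j)$ on all of $I_j$ leads to
\[
|x_{j+1}-x_j|=\frac{\big|x_j|I_j|-D_{I_j}(p_j)\big|}{\tau_{j+1}}\le\Theta_j-\Theta_{j-1}.
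\]
As $x_1=1$, induction gives $|x_{j+1}-1|\le\Theta_j<1/2$ for $j\le k$. So neither rule (a) nor exhaustion of the inventory occurs before $t_{k+1}$. Finally, $|\bar D(p_j^*)-x_j|\le|Z_{t_j,N}|_\infty/\tau_j$ for $j=k,k+1$, by the definition of the clairvoyant price. This proves the claim.

\medskip
By (H2), on $A_k$ the three prices lie strictly within $a_k^{-c}$ of $\bar p$. Write $\osc=\osc_{a_k^{-c}}$ and
\[
W_k:=\osc\widehat Z_k+\frac{\osc Z_{I_k}}{|I_k|}+\frac{\osc Z_{t_{k+1},N}}{\tau_{k+1}} .
\]
Then $\|W_k\|_2=o(b_k)$. Indeed, the first term is covered by \eqref{eq:regular}. For the other two, (H4) gains a power of $a_k$, which absorbs the logarithm in $|I_k|^{H-1}$.

On $A_k$, the definitions of the three prices and the identity $Q_{t_k}=D_{I_k}(p_k)+Q_{t_{k+1}}$ give
\begin{align*}
x_k&=\bar D(p_k)+\widehat Z_k(\bar p)+O(W_k),\\
x_k&=\bar D(p_k^*)+\frac{Z_{t_k,N}(\bar p)}{\tau_k}+O(W_k),\\
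x_k&=\frac{|I_k|}{\tau_k}\bar D(p_k)+\frac{\tau_{k+1}}{\tau_k}\bar D(p_{k+1}^*)+\frac{Z_{t_k,N}(\bar p)}{\tau_k}+O(W_k).
\end{align*}
Subtract the first equation from each of the others. For both $p=p_k^*$ and $p=p_{k+1}^*$ we obtain
\[
\chi\,(p-p_k)=(1+o(1))\,\cE_k+O(W_k),
\]
where the $o(1)$ is uniform on $A_k$. By \eqref{eq:gap},
\begin{align*}
\frac1{|I_k|}\int_{I_k}G_t(\nu_t,p)\,dt&=\int_{p_k}^p\big(\bar D(y)-\bar D(p_k)\big)\,dy+O(|p-p_k|W_k)\\
&=\frac{1+o(1)}{2\chi}\,\cE_k^2+O\big(|\cE_k|W_k+W_k^2\big).
\end{align*}
By \eqref{eq:split}, the same expansion holds for $R_k/|I_k|$ on $A_k$. Its remainder has expectation $o(b_k^2)$. Off $A_k$, both $R_k/|I_k|$ and $\cE_k^2$ are bounded, so Claim 1 yields \eqref{eq:block}.
\end{proof}

For averaging, $\widehat Z_k=0$. Hence, under (H1)--(H4) with $H>1/2$,
\begin{equation}\label{eq:averaging}
\cR_N(\nu^{\rm av})\sim\frac{\Sigma^2}{2\chi}\,\frac{N^{2H-1}}{2H-1}.
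\end{equation}

\subsection{The model-free strategy}

\begin{lemma}\label{lem:regular}
Under (H1)--(H4), the forecasts of Definition \ref{def:mf} are regular, and $\widehat\beta\to\beta_H$ in probability. Moreover,
\begin{equation}\label{eq:twoevents}
\big\||\widehat Z_k|_\infty\mathbf 1_{\{\widehat\beta\le\beta_H\}}\big\|_r\le Cb_k,\qquad
\big\||\widehat Z_k|_\infty\mathbf 1_{\{\widehat\beta>\beta_H\}}\big\|_2\le\delta_Nb_k,
\end{equation}
where $\delta_N\to0$ as $N\to\infty$.
\end{lemma}

\begin{proof}
We have $V=\sup_{p\le p^\sharp}|Z_n(p)-2Z_{n/2}(p)|$ and $p^\sharp\le p_+$. By (H4),
\begin{equation}\label{eq:over}
\PP(\widehat\beta>\beta_H)\le\PP\big(V>n^He^{\sqrt{\log n}}\big)\le Ce^{-r\sqrt{\log n}} .
\end{equation}
This proves consistency when $H=1/2$. Let $H>1/2$. If $p^\sharp<\bar p$, then $Z_n(\bar p)\ge n$, an event whose probability tends to zero. Otherwise $V\ge|Z_n(\bar p)-2Z_{n/2}(\bar p)|$. By (H3), for each $\eta>0$ this exceeds $n^{H-\eta}$ with probability tending to one. Consistency follows.

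Let $t=t_k$ and $w=w^\beta_{t,N}$. For a Lipschitz function $Y$ with $Y_0=0$, integration by parts gives
\begin{equation}\label{eq:parts}
\int_0^tw\,dY=w(t/2)Y_t-\int_0^{t/2}w'(s)Y_s\,ds+\int_{t/2}^tw'(s)(Y_t-Y_s)\,ds .
\end{equation}
Let $|\cdot|$ denote either $|\cdot|_\infty$ or $\osc_\eta$. If the forecast uses a parameter at most $\beta$, then Lemma \ref{lem:weights} and \eqref{eq:parts} give $|\widehat Z_k|\le C\cM_\beta$, where
\[
\cM_\beta:=\frac{|Z_t|}t+\int_0^{t/2}\Phi_\beta(\sigma)\big(|Z_{0,\sigma}|+|Z_{t-\sigma,t}|\big)\frac{d\sigma}\sigma .
\]
For $\beta<\vartheta<1$ we have $\int_0^\infty\Phi_\beta(\sigma)\sigma^{\vartheta-1}d\sigma=C_{\beta,\vartheta}\,a_k^{\vartheta-1}$. Take $\beta=\beta_H$ and $\vartheta\in\{H,H-\alpha\}$. Minkowski's inequality, stationarity and (H4) then give
\[
\|\cM_{\beta_H}\|_r\le Cb_k\ \text{ for }|\cdot|_\infty,\qquad
\|\cM_{\beta_H}\|_2\le Cb_k(\eta^\alpha+a_k^{-\alpha})\ \text{ for }\osc_\eta .
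\]
For $\beta=1/2$ we also use $|Z_{s,s+\sigma}|_\infty\le M\sigma$ when $\sigma\le1$, and obtain $\|\cM_{1/2}\|_r\le Cb_k\log(ea_k)$.

These estimates give the first bounds in \eqref{eq:regular} and \eqref{eq:twoevents}. H\"older's inequality and \eqref{eq:over} give the second bound in \eqref{eq:twoevents}, with $\delta_N=C\log(eN)\,e^{-(r/2-1)\sqrt{\log n}}$. The other two bounds in \eqref{eq:regular} follow by treating $\{\widehat\beta\le\beta_H\}$ and its complement separately.
\end{proof}

\begin{theorem}\label{thm:upper}
In every market satisfying (H1)--(H4), for any $H\in[1/2,1)$,
\[
\lim_{N\to\infty}\frac{\cR_N(\nu^{\rm mf})}{\ell_N}=K_H\,\frac{\Sigma^2}{2\chi}.
\]
\end{theorem}

\begin{proof}
By Proposition \ref{prop:forecast} and Lemma \ref{lem:regular}, we have to show that $\ell_N^{-1}\sum_k|I_k|\,\E\,\cE_k^2\to K_H\Sigma^2$.

\emph{The case $H>1/2$.} Define $\varphi_N(u):=N^{2-2H}\E\,\cE_k^2$ when $Nu\in I_k$ with $1\le k<m$, and $\varphi_N(u):=0$ otherwise. The normalized sum equals $\int_0^1\varphi_N(u)\,du$, and $\varphi_N(u)\le C\min\{u,1-u\}^{2H-2}$. By dominated convergence, it suffices to prove that $\varphi_N(u)\to\Sigma^2e_H(u)$ for fixed $u\in(0,1)$.

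Let $t=t_k$ be the corresponding grid point. Then $\rho_N:=N/t\to1/u$, and $t\ge n$ for large $N$. With $Y^N_s:=t^{-H}Z_{ts}(\bar p)$,
\begin{equation}\label{eq:scaled}
t^{1-H}\cE_k=\int_0^1w^{\widehat\beta}_{1,\rho_N}\,dY^N-\frac{Y^N_{\rho_N}-Y^N_1}{\rho_N-1}.
\end{equation}
We have $\|Y^N_s-Y^N_{s'}\|_r\le C|s-s'|^H$. By stationarity and (H3), the covariance function of $Y^N$ converges to that of $\Sigma B$.

We claim that replacing $(\widehat\beta,\rho_N)$ by $(\beta_H,1/u)$ changes \eqref{eq:scaled} by $o(1)$ in $L^2$. This is clear for the second term. For the first, fix a small $\eta>0$. The complement of $\{\beta_H-\eta\le\widehat\beta\le\beta_H\}$ contributes $o(1)$, by \eqref{eq:twoevents}, consistency and H\"older's inequality. On the event itself we use \eqref{eq:parts}. Let
\[
\Delta_\eta(s):=\sup\big\{\,|\partial_sw^\beta_{1,\rho}(s)-\partial_sw^{\beta_H}_{1,1/u}(s)|\ :\ \beta_H-\eta\le\beta\le\beta_H,\ |\rho-1/u|\le\eta\,\big\}.
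\]
With $\sigma=\min\{s,1-s\}$, the two integrals in \eqref{eq:parts} change by at most $C\int_0^1\Delta_\eta(s)\sigma^H\,ds$ in $L^2$. By Lemma \ref{lem:weights}, $\Delta_\eta\le C_u\sigma^{-1-\beta_H}$, and $\Delta_\eta\to0$ pointwise as $\eta\downarrow0$. So this bound tends to zero with $\eta$. The change in the first term of \eqref{eq:parts} does too, by continuity. The claim follows.

After the replacement the weight is deterministic. Formula \eqref{eq:parts} also holds for $Y=B$, because $H>\beta_H$. Convergence of the covariances and dominated convergence now give
\[
t^{2-2H}\E\,\cE_k^2\to\Sigma^2\,\E\,\xi_{1,1/u}^2=\Sigma^2u^{2-2H}e_H(u).
\]
This is the required limit of $\varphi_N(u)$.

\emph{The case $H=1/2$.} The weight is uniform on $\{\widehat\beta=0\}$. By \eqref{eq:twoevents}, \eqref{eq:over} and (H4), we get $\cE_k=Z_{t_k}(\bar p)/t_k-Z_{t_k,N}(\bar p)/\tau_k+o(b_k)$ in $L^2$. Polarization and (H3) give $\E[Z_{t_k}(\bar p)Z_{t_k,N}(\bar p)]=o(N)$, and $N/(t_k\tau_k)\le2b_k^2$. Hence $\E\,\cE_k^2=\Sigma^2(1/t_k+1/\tau_k)+o(b_k^2)$. The sum is therefore $(2\Sigma^2+o(1))\log N$.
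\end{proof}

The strategy remains safe when no scaling exponent exists.

\begin{proposition}\label{prop:ergodic}
If (H1) and (H2) hold and $D$ is ergodic, then $\cR_N(\nu^{\rm mf})=o(N)$.
\end{proposition}

\begin{proof}
The bounded function $\psi(t):=\E|Z_t|_\infty/t$ tends to zero. This follows from the ergodic theorem, the monotonicity of the books and the continuity of $\bar D$. Fix $\eta>0$. For $t_j\le(1-\eta)N$ we have $a_j\ge\eta t_j$, so the bound by $\cM_{1/2}$ gives
\[
\E|\widehat Z_j|_\infty\le C\psi(t_j)+C\int_0^{t_j}\frac{\psi(\sigma)}{\sqrt{\eta t_j\sigma}}\,d\sigma .
\]
This tends to zero as $t_j\to\infty$. Hence $\E\,\Xi_k\to0$, uniformly over $\eta N\le t_k\le(1-\eta)N$. Claim 2 does not use (H4), so $p_k$ and $p_{k+1}^*$ tend to $\bar p$ in probability on these blocks. By \eqref{eq:gap}, \eqref{eq:split} and \eqref{eq:crude}, they contribute $o(N)$. The other blocks contribute at most $C\eta N+o(N)$.
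\end{proof}

\section{Optimality results}\label{sec:optimality}

\subsection{Every strategy implies a forecast}

We prove the lower bounds in the power-law model. The filtration is arbitrary, and for the moment $\lambda$ need not be stationary. Define
\[
v_N(t):=\E\big(\Lambda_N-\E[\Lambda_N\mid\F_t]\big)^2,\qquad \cP_N:=\int_0^N\frac{v_N(t)}{(N-t)^2}\,dt .
\]
The function $v_N$ is nonincreasing. In the next statement the mean level may be random, so that we can later put a prior on it.

\begin{proposition}\label{prop:lower}
In the power-law model, suppose that there are $r>2$, $H\in[1/2,1)$ and a random variable $\bar\lambda$ with
\begin{equation}\label{eq:randommean}
\|\Lambda_{s,t}-\bar\lambda(t-s)\|_r\le C_0(t-s)^H\qquad(0\le s<t).
\end{equation}
For each $\eta>0$ there is $\delta>0$, depending only on $\eta,\phi,H,r,C_0$ and the bounds on $\lambda$, with the following property. Let $\lambda_0$ be a constant within those bounds. Let $A$ be an event with $\PP(A)\ge1-\delta$ on which $|\bar\lambda-\lambda_0|\le\delta$. Then every sequence of admissible strategies $\nu^N$ satisfies, for large $N$,
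\[
\E\big[(\cC_N(\nu^N)-\cC_N^*)\mathbf 1_A\big]\ge c_\phi(\lambda_0)\,\cP_N-\eta\,\ell_N .
\]
\end{proposition}

\begin{proof}
Compare the conditional expectation with the predictor $N\Lambda_t/t$. By \eqref{eq:randommean} and the boundedness of $\lambda$,
\begin{equation}\label{eq:envelope}
\big\|\Lambda_N-\E[\Lambda_N\mid\F_t]\big\|_r\le C(N-t)\min\{1,a(t)^{H-1}\}.
\end{equation}
Thus $\cP_N\le C\ell_N$, and we need only consider those $N$ for which the expected regret on $A$ is at most $C\ell_N$.

We use the grid of Section \ref{sec:strategy}, and we keep only the blocks with $a_k\ge\ell_N\log N$. By \eqref{eq:gridsum} and \eqref{eq:envelope}, the other blocks contribute $o(\ell_N)$ to $\cP_N$. Put
\[
\mu_k:=\frac{Q_{t_k}}{\Lambda_{t_k,N}},\qquad \bar\mu_k:=\frac{Q_{t_k}-Q_{t_{k+1}}}{\Lambda_{I_k}},\qquad
\mathsf B(x,\mu):=x^{1+\phi}-\mu^{1+\phi}-(1+\phi)\mu^\phi(x-\mu).
\]
Then $p_k^*=(1+\phi)\mu_k^\phi$ and $G_t(\nu,p_k^*)=\lambda_t\mathsf B(\nu/\lambda_t,\mu_k)$. Jensen's inequality gives
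\begin{equation}\label{eq:jensen}
R_k\ge\Lambda_{I_k}\mathsf B(\bar\mu_k,\mu_k),\qquad
\cC_N-\cC_N^*\ge\int_{t_k}^NG_t(\nu_t,p_0^*)\,dt\ge\Lambda_{t_k,N}\mathsf B(\mu_k,\mu_0).
\end{equation}
The second inequality yields $\PP(A\cap\{|\mu_k-\mu_0|>\delta\})\le C_\delta\ell_N/\tau_k\le C_\delta/\log N$.

Let $A_k\subset A$ be the event on which $|\mu_k-\mu_0|\le\delta$ and the averages of $\lambda$ over $I_k$, $[t_k,N]$ and $[0,N]$ are all within $2\delta$ of $\lambda_0$. By \eqref{eq:randommean}, $\PP(A_k^c)\le2\delta$ for all retained $k$ when $N$ is large. On $A_k$ we have $\mu_k=1/\lambda_0+O(\delta)$.

The trades on $I_k$ define the $\F_{t_{k+1}}$-measurable variable $F_k:=Q_{t_k}/\bar\mu_k$, with $F_k:=\infty$ if $\bar\mu_k=0$. We regard it as a forecast of $\Lambda_{t_k,N}$. On $A_k$,
\[
\mathsf B(\bar\mu_k,\mu_k)=\mu_k^{1+\phi}\,\mathsf B\Big(\frac1{1+y},1\Big),\qquad y:=\frac{F_k-\Lambda_{t_k,N}}{\Lambda_{t_k,N}} .
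\]
The last factor is asymptotic to $\phi(1+\phi)y^2/2$ as $y\to0$, and it increases with $|y|$ on each side of zero. Fix $J\ge1$ and set $\zeta_k:=\tau_kb_k$. Since $\zeta_k/\tau_k\to0$, for large $N$ the first inequality in \eqref{eq:jensen} gives
\begin{equation}\label{eq:truncated}
R_k\ge(1-C\delta)\,c_\phi(\lambda_0)\frac{|I_k|}{\tau_k^2}\,T_k\quad\text{on }A_k,\qquad T_k:=\min\{(F_k-\Lambda_{t_k,N})^2,\,J^2\zeta_k^2\}.
\end{equation}

We now remove the truncation. Let $E_k:=\E[\Lambda_{t_k,N}\mid\F_{t_{k+1}}]$, and let $\widetilde F_k$ be the projection of $F_k$ onto the interval with center $E_k$ and length $J\zeta_k$. If $\Lambda_{t_k,N}$ lies in this interval, then $(\widetilde F_k-\Lambda_{t_k,N})^2\le T_k$. Otherwise $|\widetilde F_k-\Lambda_{t_k,N}|\le2|E_k-\Lambda_{t_k,N}|$. By \eqref{eq:envelope},
\[
v_N(t_{k+1})\le\E(\widetilde F_k-\Lambda_{t_k,N})^2\le\E[T_k\mathbf 1_{A_k}]+(2\delta J^2+CJ^{2-r})\,\zeta_k^2 .
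\]
Since $v_N$ is nonincreasing,
\[
\frac{|I_k|}{\tau_k^2}\,v_N(t_{k+1})\ge(1-o(1))\int_{I_{k+1}}\frac{v_N(t)}{(N-t)^2}\,dt .
\]
Summing \eqref{eq:truncated} over the retained blocks and using \eqref{eq:gridsum}, we get
\[
\E\big[(\cC_N-\cC_N^*)\mathbf 1_A\big]\ge c_\phi(\lambda_0)\cP_N-C\big(\delta J^2+J^{2-r}+o(1)\big)\ell_N .
\]
It remains to choose $J$ large and then $\delta$ small.
\end{proof}

\subsection{An unknown long-run mean}

Let $X$ be an $H$-factor. Let $f$ be bounded, Lipschitz, nondecreasing and nonconstant, with $\inf f>0$. For $\theta\in\mathbb R$, consider the power-law model with
\begin{equation}\label{eq:family}
\lambda_t=f(y_t),\qquad y_t=\theta+X_t .
\end{equation}
Write $\cR_N^\theta$ for the regret in this market, and set
\[
\bar\lambda(\theta):=\E f(\theta+X_0),\qquad f_1(\theta):=\E f'(\theta+X_0)>0,\qquad \Upsilon(\theta):=K_H\,c_\phi(\bar\lambda(\theta))\,f_1(\theta)^2 .
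\]
These functions are continuous. If $H>1/2$, then (H1)--(H4) hold with $\Sigma=f_1/\bar\lambda$, by Example \ref{ex:gauss}. By \eqref{eq:power}, $\Upsilon(\theta)$ is then exactly the limit $K_H\Sigma^2/(2\chi)$ of Theorem \ref{thm:upper}.

\begin{lemma}\label{lem:bayes}
Let $\theta$ be independent of $X$ and Gaussian, with mean $\theta_0$ and variance $\varsigma^2>0$. Let $\F_t$ be generated by $(y_s)_{0\le s\le t}$. Then
\[
\liminf_{N\to\infty}\cP_N/\ell_N\ge K_H\,\big(\E f_1(\theta)\big)^2 .
\]
\end{lemma}

\begin{proof}
Let $\Delta:=\int_0^Ny_s\,ds-\E[\int_0^Ny_s\,ds\mid\F_t]$. This is a centered Gaussian variable independent of $\F_t$. Gaussian integration by parts gives
\[
\E[\Lambda_N\Delta]=\E f_1(\theta)\int_0^N\Cov(y_s,\Delta)\,ds=\E f_1(\theta)\,\E\Delta^2 .
\]
By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:hermite}
v_N(t)\ge\big(\E f_1(\theta)\big)^2\,\E\Delta^2 .
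\end{equation}

To bound $\E\Delta^2$ from below, we reveal more information. Fix $\eta\in(0,1)$. Let $g$ be the $j$-fold convolution of the uniform density on $[0,l]$, with $j$ as in Example \ref{ex:gauss}. It is supported in $[0,T_0]$, where $T_0=jl$. Its Fourier transform satisfies $|\hat g(\omega)|^2\le\min\{1,(2/(l|\omega|))^{2j}\}$. Hence $(1-\eta)|\hat g|^2\le h$ everywhere when $l$ is large. Splitting the spectral density accordingly, we may realize $y$ as
\[
y_t=\int g(t-s)\,dY_s+X'_t,\qquad Y_s:=\theta s+\sqrt{1-\eta}\,B_s ,
\]
where $X'$ is stationary Gaussian and $\theta$, $B$, $X'$ are independent. Then $\F_t$ is contained in the $\sigma$-field generated by $X'$ and $(Y_s)_{-T_0\le s\le t}$. Moreover,
\[
\int_0^N(y_s-X'_s)\,ds=\int_0^{T_0}g(v)(Y_{N-v}-Y_{-v})\,dv
\]
differs from $Y_N$ by a variable bounded in $L^2$. Therefore
\begin{equation}\label{eq:reveal}
\E\Delta^2\ge(1-\eta)\Var\big(Y_N\mid Y_s,\ -T_0\le s\le t\big)-C_{\eta,\varsigma}.
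\end{equation}

Move the time origin to $-T_0$ and restart $Y$ and $B$ from zero there. Put $t'=t+T_0$, $N'=N+T_0$, $\xi=\xi_{t',N'}$ and $c=c_{t',N'}$. By Lemma \ref{lem:blup}, the variable
\[
\xi^\circ:=\xi-\sqrt{1-\eta}\,c\,(\theta-\theta_0)/\varsigma^2
\]
is uncorrelated with $Y$ on $[0,t']$, and hence independent of it. Since the weight has mass one,
\[
\sqrt{1-\eta}\,\xi=\int_0^{t'}w^{\beta_H}_{t',N'}\,dY-\frac{Y_{N'}-Y_{t'}}{N-t}.
\]
Thus $\Cov(Y_{N'},\xi^\circ)=-\sqrt{1-\eta}\,(N-t)\,\E\xi^2$. By the Cauchy--Schwarz inequality, the conditional variance in \eqref{eq:reveal} is at least
\[
(1-\eta)(N-t)^2\frac{(\E\xi^2)^2}{\E\xi^2+c^2/\varsigma^2}\ \ge\ (1-\eta)(N-t)^2\Big(\E\xi^2-\frac{c^2}{\varsigma^2}\Big).
\]
Divide by $(N-t)^2$ and integrate over $1\le t\le N-1$. The integral of $\E\xi^2=(N')^{2H-2}e_H(t'/N')$ is asymptotic to $K_H\ell_N$. The integral of $c^2\le Ct^{4H-4}$ is $o(\ell_N)$. The constant in \eqref{eq:reveal} contributes $O(1)$. We conclude by \eqref{eq:hermite}, letting $\eta\downarrow0$.
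\end{proof}

\begin{theorem}\label{thm:lower}
In the family \eqref{eq:family}, let $\nu^N$ be admissible strategies given by measurable non-anticipating functionals of $(y_t)_{0\le t\le N}$. They may depend on $\phi$, $f$ and the law of $X$, but not on $\theta$. Then, for Lebesgue-almost every $\theta$,
\[
\limsup_{N\to\infty}\frac{\cR_N^\theta(\nu^N)}{\ell_N}\ge\Upsilon(\theta).
\]
In particular, if $H>1/2$, then $\limsup_N\cR_N^\theta(\nu^N)/\cR_N^\theta(\nu^{\rm mf})\ge1$ for almost every $\theta$.
\end{theorem}

\begin{proof}
Suppose that the inequality fails on a set of positive measure. Then there are $\eta>0$, $N_0$ and a set $E$ of positive measure such that
\[
\cR_N^\theta(\nu^N)\le(\Upsilon(\theta)-3\eta)\,\ell_N\qquad(\theta\in E,\ N\ge N_0).
\]
Let $\theta_0$ be a density point of $E$. Give $\theta$ the prior of Lemma \ref{lem:bayes}, and let $A:=\{\theta\in E,\ |\theta-\theta_0|\le\sqrt\varsigma\}$. Then $\PP(A)\to1$ as $\varsigma\downarrow0$.

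By \eqref{eq:conc}, condition \eqref{eq:randommean} holds with $\bar\lambda=\bar\lambda(\theta)$ and a constant $C_0$ that does not depend on $\varsigma$. So for small $\varsigma$, Proposition \ref{prop:lower} applies with $\lambda_0=\bar\lambda(\theta_0)$. Together with Lemma \ref{lem:bayes}, it gives
\[
\sup_{|\theta-\theta_0|\le\sqrt\varsigma}\Upsilon(\theta)-3\eta\ \ge\ K_H\,c_\phi(\lambda_0)\big(\E f_1(\theta)\big)^2-\eta .
\]
As $\varsigma\downarrow0$, this becomes $\Upsilon(\theta_0)-3\eta\ge\Upsilon(\theta_0)-\eta$, a contradiction. The last assertion follows from Theorem \ref{thm:upper}.
\end{proof}

By a \emph{rule} we mean a sequence of admissible strategies $\nu^N$ given by measurable non-anticipating functionals of the books $(D_t)_{0\le t\le N}$. Let $\mathfrak M_H$ be the class of markets satisfying (H1)--(H4) with exponent $H$ and $\Sigma>0$.

\begin{corollary}\label{cor:minimax}
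For every $H\in[1/2,1)$,
\[
\inf_{\rm rules}\ \sup_{\mathfrak M_H}\ \limsup_{N\to\infty}\ \frac{2\chi\,\cR_N(\nu^N)}{\Sigma^2\,\ell_N}=K_H .
\]
The single rule $\nu^{\rm mf}$ attains the infimum for all $H$ simultaneously.
\end{corollary}

\begin{proof}
Theorem \ref{thm:upper} gives the upper bound. For $H>1/2$, Theorem \ref{thm:lower} gives the lower bound.

For $H=1/2$, let $X$ be the OU process and take $f(y)=2l+\max\{-l,\min\{y,l\}\}$ with $l>0$. By Example \ref{ex:short} and the Hermite expansion,
\[
f_1(\theta)^2\le\bar\lambda^2\Sigma^2\le2\Var f(\theta+X_0)\le2\Var X_0=1 .
\]
Thus $2\chi\Upsilon(\theta)/\Sigma^2\ge2f_1(\theta)^2=2\,\PP(|\theta+X_0|<l)^2$. This tends to $2$ as $l\to\infty$, uniformly for $|\theta|\le1$. Theorem \ref{thm:lower} completes the proof.
\end{proof}

\subsection{Comparison with a known law}

\begin{theorem}\label{thm:known}
In the stationary power-law model under (H4), for any filtration to which $\lambda$ is progressively adapted,
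\[
\inf_{\nu\ {\rm admissible}}\cR_N(\nu)=\frac{\phi(1+\phi)}{2\bar\lambda^{2+\phi}}\int_0^N\frac{\E\Var(\Lambda_N\mid\F_t)}{(N-t)^2}\,dt+o(\ell_N).
\]
The strategy associated with $\widehat D_k=\E[D_{t_k,N}\mid\F_{t_k}]/\tau_k$ attains this value up to $o(\ell_N)$.
\end{theorem}

\begin{proof}
The lower bound is Proposition \ref{prop:lower} with $\lambda_0=\bar\lambda$ and $\PP(A)=1$. The stated forecasts are regular, by Jensen's inequality and the product form of the book. They satisfy $\E\,\cE_k^2=v_N(t_k)/(\bar\lambda\tau_k)^2$. Since $v_N(t_k)\le v_N(t)$ on $I_{k-1}$, we have $\sum_k|I_k|v_N(t_k)/\tau_k^2\le\cP_N+o(\ell_N)$. Proposition \ref{prop:forecast} and \eqref{eq:power} give the upper bound.
\end{proof}

Recall the Mandelbrot--Van Ness representation \cite{MVN,NVV}. For a two-sided Brownian motion $W$,
\[
B_t=\sqrt{2H\gamma_H}\int\big((t-s)_+^{\beta_H}-(-s)_+^{\beta_H}\big)\,dW_s,\qquad
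\gamma_H:=\frac{\Gamma(3/2-H)}{\Gamma(H+1/2)\,\Gamma(2-2H)} .
\]

\begin{corollary}\label{cor:fOU}
Let $H>1/2$, and let $X$ in \eqref{eq:family} be the fractional OU process. Fix $\theta$, and let $\F_t$ be generated by the increments of $W$ on $(-\infty,t]$. Then the optimal regret $\cR_N^{\rm opt}$ of a trader who knows the law satisfies
\[
\cR_N^{\rm opt}\sim\gamma_H\,\frac{\Sigma^2}{2\chi}\,\frac{N^{2H-1}}{2H-1}.
\]
Moreover,
\[
\lim_{N\to\infty}\frac{\cR_N(\nu^{\rm mf})}{\cR_N^{\rm opt}}=\frac{(2H-1)K_H}{\gamma_H}\le2,\qquad
\lim_{N\to\infty}\frac{\cR_N(\nu^{\rm av})}{\cR_N^{\rm opt}}=\frac1{\gamma_H},
\]
and $1/\gamma_H\to\infty$ as $H\uparrow1$.
\end{corollary}

\begin{proof}
We have $\int_t^NX_s\,ds=B_N-B_t-X_N+X_t$ and $\Var(B_N\mid\F_t)=\gamma_H(N-t)^{2H}$. By \eqref{eq:reduction}, $v_N(t)\sim f_1(\theta)^2\gamma_H(N-t)^{2H}$ as $N-t\to\infty$. Theorem \ref{thm:known} gives the first assertion. The two limits follow from Theorem \ref{thm:upper} and \eqref{eq:averaging}. The factor $\Gamma(2-2H)$ diverges as $H\uparrow1$.

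By \eqref{eq:Kbound}, it remains to show that $4H(1-H)\le\gamma_H$. With $\beta=\beta_H$, the duplication formula gives
\[
\varphi(\beta):=\log\frac{4H(1-H)}{\gamma_H}=\log\Big(\pi^{-1/2}\,2^{1-2\beta}(1+2\beta)\,\Gamma(\tfrac32-\beta)\,\Gamma(1+\beta)\Big).
\]
We have $\varphi(0)=\varphi(1/2)=0$. Also $\varphi'(0)=0$, because $(\log\Gamma)'(3/2)-(\log\Gamma)'(1)=2-2\log2$. Finally, on $[0,1/2]$,
\[
\frac{\varphi'''(\beta)}2=\frac1{(\beta+\frac12)^3}-\frac1{(\beta+1)^3}+\sum_{i\ge0}\Big(\frac1{(i+\frac32-\beta)^3}-\frac1{(i+2+\beta)^3}\Big)>0 .
\]
The remainder formula for Hermite interpolation gives $\varphi(\beta)=\varphi'''(\beta')\beta^2(\beta-\frac12)/6\le0$ for some $\beta'\in(0,1/2)$.
\end{proof}

\section{Conclusions}\label{sec:conclusions}

Under (H1)--(H4), the regret of risk-neutral execution is governed by the error in forecasting the average future book at one price. A single weighted average of past books achieves the minimax constant for every memory exponent $H\in[1/2,1)$. It requires neither a power-law fit nor a model for the dynamics of liquidity.

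Under long memory, the recent past can be worth more than the exact long-run mean. By \eqref{eq:Kbound} and \eqref{eq:averaging}, the model-free regret is asymptotically at most $8H(1-H)$ times that of averaging with exact parameters. This holds in every market of our class with $H>1/2$, and the factor is below one when $H>1/2+1/\sqrt8$.

Our results are asymptotic, and we have not assessed them at finite horizons. The minimax constant refers to a trader who starts observing at time zero. In the fractional OU model, Corollary \ref{cor:fOU} shows that earlier data can improve it by a factor of at most two. Risk aversion, unbounded depth and books that react to the trader's own orders are not covered.

\appendix
\section{On the forecasting weights}

\begin{proof}[Proof of Lemma \ref{lem:weights}]
Let $0<\beta<1/2$. Multiply the second identity of Theorem \ref{thm:riesz} by $(y(t-y))^{-\beta}$ and integrate over $y\in(0,t)$. Since $(z-y)^{2\beta-1}\le(t-y)^{2\beta-1}$, the first identity gives $\int_0^tP^\beta_t(z,s)\,ds\le1$. This is trivial for $\beta=0$, and it extends to $\beta=1/2$ by Fatou's lemma. Hence $w$ is a probability density whose two components are nonnegative. The scaling relation and the monotonicity of $\Phi_\beta$ follow from the definitions.

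Logarithmic differentiation in $s$ gives $|\partial_sP^\beta_t|\le2P^\beta_t/\sigma$ and $|\partial_s\varpi^\beta_t|\le2\varpi^\beta_t/\sigma$. Thus $\sigma|w'|\le2w$, and it suffices to bound $w$. First,
\[
\varpi_t^\beta(s)\le Ct^{\beta-1}\sigma^{-\beta}\le C\Phi_\beta(\sigma).
\]

To bound $\bar P=\bar P^\beta_{t,N}$, let $\beta>0$, $b=N-t$ and $v=t-s$. Suppose first that $b\le t$, so that $a(t)=b$ and $z\le2t$. Since $\sin(\pi\beta)\le\pi\beta$,
\[
\bar P(s)\le\frac\beta b\Big(\frac{2t}{sv}\Big)^\beta\int_0^b\frac{y^\beta}{y+v}\,dy\le\Big(\frac{2tb}{sv}\Big)^\beta\min\Big\{\frac1b,\frac1v\Big\}.
\]
If $s\ge t/2$, then $\sigma=v$, and this is at most $2\Phi_\beta(\sigma)$. If $s\le t/2$, then $\sigma=s$ and $v\ge t/2$, so it is at most $4t^{\beta-1}\sigma^{-\beta}\le4\Phi_\beta(\sigma)$.

Now let $b>t$, so that $a(t)=t$. The part $z\le2t$ of the average defining $\bar P$ is at most $\bar P^\beta_{t,2t}(s)$, which we have just bounded. For $z\ge2t$,
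\[
P^\beta_t(z,s)\le Cz^{2\beta-1}(t\sigma)^{-\beta}\le Ct^{\beta-1}\sigma^{-\beta}\le C\Phi_\beta(\sigma).
\]
This proves the bound. The continuity in $(\beta,N)$ follows from the explicit formulas by dominated convergence.
\end{proof}

\end{document}
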